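\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,cite}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Id}{\mathrm{Id}}

\title{The Compressibility of Compound Poisson Processes\\ in Riesz Bases of Given Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far the Haar approximation of compound Poisson processes can be improved by a stable change of basis. We work on $[0,1]$, with jumps that have a density, zero mean, and finite variance. Aziznejad and Fageot showed that the $M$-term greedy Haar approximation has mean squared error $\E[2^{-M/N}]$ up to polynomial factors, where $N$ is the number of jumps. We prove that, in the best real Riesz basis of condition number at most $K$ and for large $M$, the number $2$ is replaced by $K/\sqrt{1+\ln K}$, up to absolute constant factors in this number. The upper bound is attained by the greedy scheme in an explicit biorthogonal wavelet basis. The lower bound holds for the best $M$-term approximation in every basis of condition number at most $K$. When the basis may depend on $M$, we show that exponential decay is possible if and only if $\ln K$ is allowed to be at least of order $M/\ln M$. For unboundedly growing $K$ below this threshold, we find the exact asymptotics of the logarithm of the optimal error.
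\end{abstract}

\section{Introduction}

\subsection{Sparse Models and the Haar Basis}
Compound Poisson processes are the basic stochastic model for piecewise-constant signals \cite{UT}. Their wavelet approximation error decays almost surely faster than any power of the number $M$ of retained terms \cite{FUW}. In the mean-square sense, a much finer description was obtained by Aziznejad and Fageot \cite[Theorem 1]{AF}. They studied the greedy scheme, which keeps the first $M$ nonzero Haar coefficients, and proved that
\begin{equation}\label{eq:AF}
C_1M^{-1}\E[2^{-M/N}]\le \MSE^{\rm greedy}_M\le C_2M\,\E[2^{-M/N}],
\end{equation}
where $N$ is the number of jumps in $[0,1]$. They deduced that the decay is super-polynomial but sub-exponential, and proposed other dictionaries and wavelet families as a direction for further research.

The number $2$ in \eqref{eq:AF}, which we call the \emph{base}, is the factor by which the error drops when every jump receives one more coefficient. We ask how large it can be made.

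\subsection{Compressibility versus Stability}
Without a constraint on the dictionary, the question is empty: the family of all step functions represents the process exactly as soon as $N\le M$. We therefore consider Riesz bases, the class that contains the biorthogonal wavelets used in compression. Their condition number $K$ measures the worst amplification of relative errors between the coefficients and the signal.

Polynomial approximation rates are insensitive to the choice among the usual wavelet bases \cite{DeVore,Donoho}. The situation is different in \eqref{eq:AF}, where saving a fixed proportion of the coefficients changes the error by more than any power of $M$.

\subsection{Related Works}
The closest lower bound is due to Kashin \cite{Kashin1,Kashin2}. He proved that, in any orthonormal basis, the worst-case $M$-term error over the indicators of intervals is at least $C^{-M}$, for an absolute constant $C$. Related questions for frames are studied in \cite{KK,KM}, and linear and nonlinear methods for step functions are compared in \cite{ESY}. Discrete relatives of our problem concern factorizations of the prefix-sum matrix, with costs measured by the sparsity of both factors \cite{Fredman} or by their row and column norms \cite{LMW}. To our knowledge, the optimal dependence of the base on the condition number has not been determined before, nor has a lower bound been given for compound Poisson processes in general Riesz bases.

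\subsection{Contributions}
We consider jumps with a density, zero mean, and finite variance, as in \cite{AF}. Our main result (Theorem \ref{thm:main}) is that the optimal base among real Riesz bases of condition number at most $K$ is
\begin{equation}\label{eq:kappa}
\kappa(K)=\frac{K}{\sqrt{1+\ln K}},
\end{equation}
up to absolute constant factors. Thus, the base in \eqref{eq:AF} can be made arbitrarily large. Nevertheless, in every fixed Riesz basis, the error eventually exceeds $\exp(-C_K\sqrt{M\ln M})$ for some $C_K$.

We then let the basis and its condition number depend on $M$ (Theorem \ref{thm:growing}). The sub-exponential behavior found in \cite{AF} persists until $\ln K$ reaches the order $M/\ln M$, and no longer. At the other end, we show that the base $2$ is already exceeded by dyadic wavelets whose condition number is arbitrarily close to $1$ (Proposition \ref{prop:dyadic}). Table \ref{tab} collects the results for fixed $K$. They are asymptotic in $M$, and we do not optimize the absolute constants.

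\begin{table}[t]
\renewcommand{\arraystretch}{1.3}
\centering
\caption{The base $b$ in the error $\E[b^{-M/N}]$, for large $M$.}
\label{tab}
\begin{tabular}{l|c c}
\hline\hline
Basis & Scheme & Base\\
\hline
Haar \cite{AF} & greedy & $2$\\
Truncated Haar, any $K>1$ & greedy & $>2$\\
Wavelets of Definition \ref{def:wavelets}, large $K$ & greedy & $\ge c\,\kappa(K)$\\
Any, with condition number $\le K$ & best & $\le C\kappa(K)$\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Outline}
Section \ref{sec:prelim} fixes the setting. We construct the new wavelets in Section \ref{sec:wavelets} and give lower bounds for arbitrary bases in Section \ref{sec:lower}. The main theorems are in Section \ref{sec:main}, and the proofs are in the appendices.

\section{Mathematical Preliminaries}\label{sec:prelim}
All functions are real-valued. Unless stated otherwise, $\|\cdot\|$ is the norm of $L_2([0,1])$ or of $\ell_2$. We write $|E|$ for the Lebesgue measure of a set $E$.

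\subsection{Compound Poisson Processes}
Throughout the paper,
\begin{equation}\label{eq:process}
s=\sum_{i=1}^N a_i\one_{[\tau_i,1]},
\end{equation}
where $N$ is Poisson with parameter $\lambda>0$, the $\tau_i$ are uniform on $[0,1]$, and the $a_i$ have a common law with a density, zero mean, and variance $\sigma^2<\infty$. All these variables are independent. Expressions such as $b^{-M/N}$ are set to zero when $N=0$.

The following lemma, proved in Appendix \ref{app:laplace}, converts a base into a decay rate. We set
\[
L(X)=\sqrt{2X\ln X},\qquad n_X=\big\lceil\sqrt{2X/\ln X}\,\big\rceil .
\]
\begin{Lemma}\label{lem:laplace}
Fix $p\in(0,1]$. As $X\to\infty$, the logarithm of each of
\[
\Prob(N=n_X)\,p^{n_X}\e^{-X/n_X},\quad \E[\e^{-X/N}],\quad \E[N\e^{-X/N}]
\]
is equal to $-(1+o(1))L(X)$.
\end{Lemma}
In particular, for fixed $b>1$,
\begin{equation}\label{eq:base}
\ln\E[b^{-M/N}]\sim-\sqrt{2(\ln b)M\ln M}.
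\end{equation}

\subsection{Riesz Bases and Approximation Schemes}
Let $\Psi=(\psi_k)$ be an ordered Riesz basis of $L_2([0,1])$, with dual basis $(g_k)$, so that $f=\sum_k\langle f,g_k\rangle\psi_k$. We call the $g_k$ the \emph{analysis functions}. The condition number of $\Psi$ is that of the isomorphism $f\mapsto(\langle f,g_k\rangle)_k$, and a basis and its dual have the same one. We denote by $\mathcal B_K$ the set of bases with condition number at most $K$. After multiplication by a common scalar, such a basis satisfies
\begin{equation}\label{eq:frame}
K^{-2}\|f\|^2\le\sum_k\langle f,g_k\rangle^2\le\|f\|^2
\end{equation}
for all $f$. This normalization does not affect the following quantities.

\begin{Definition}
The \emph{best} $M$-term error of $f$ is its distance to the set of linear combinations of at most $M$ elements of $\Psi$. The \emph{greedy} error is its distance to the sum of the first $M$ nonzero terms of its expansion (all of them if there are fewer). For $f=s$, the expected squares of these errors are $\MSE_M^{\rm best}(\Psi)$ and $\MSE_M^{\rm greedy}(\Psi)$.
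\end{Definition}
Clearly, $\MSE_M^{\rm best}(\Psi)\le\MSE_M^{\rm greedy}(\Psi)$.

\section{Wavelet Bases That Outperform Haar}\label{sec:wavelets}

\subsection{Construction}
The coefficient of $\one_{[t,1]}$ against a zero-mean function is, up to sign, the value at $t$ of its primitive. We thus look for primitives that overlap as little as possible.

Fix an integer dilation $B\ge2$, and let
\[
h_i(t)=\max(0,1-|Bt-i|),\qquad 1\le i<B.
\]
The derivatives of these hat functions generate a wavelet basis with condition number of order $B$. A typical jump meets two hats per scale, which only gives a base of order $\sqrt K$. We remove most of this overlap.

\begin{Definition}\label{def:wavelets}
Let $q$ be an integer with $1\le q\le B/2$, and let $\rho=q/B$. Define the sawtooth
\[
\Lambda(t)=\min\Big(\frac{1-\rho}{\rho}\,t,\;1-t\Big)\one_{[0,1]}(t).
\]
Set $\Lambda_i=\Lambda(B\,\cdot-i+1)$ if $q<i<B$, and $\Lambda_i=0$ otherwise. For $1\le i<B$, let
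\begin{equation}\label{eq:T}
T_i=h_i+\Big(1+\frac1{B-i}\Big)\Lambda_i-\Lambda_{i+1}.
\end{equation}
The analysis functions of $\Psi_{B,\rho}$ are the constant $1$, followed by
\[
B^{(j-1)/2}\,T_i'(B^j\cdot-l),\quad j\ge0,\ \ 0\le l<B^j,\ \ 1\le i<B,
\]
in order of increasing scale $j$.
\end{Definition}

Correcting a simple basis by a triangular transformation is the principle behind lifting \cite{Sweldens} and stable completions \cite{CDP}. In our case, the correction comes from the next finer scale and is large, so that it could accumulate across scales. The term $1/(B-i)$ in \eqref{eq:T} prevents this: it makes the square of the correction operator vanish.

\begin{Proposition}\label{prop:riesz}
The functions of Definition \ref{def:wavelets} form a Riesz basis with condition number at most $20B/\sqrt\rho$. Hence, their dual basis $\Psi_{B,\rho}$ exists and satisfies the same bound.
\end{Proposition}
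The proof is in Appendix \ref{app:riesz}.

\subsection{The Greedy Approximation Error}
In $\Psi_{B,\rho}$, a jump affects on average at most $1+2\rho$ coefficients per scale. This leads to the next estimate, proved in Appendix \ref{app:upper}.

\begin{Proposition}\label{prop:upper}
If $K\ge20B/\sqrt\rho$ and $M\ge1$, then
\begin{multline}\label{eq:upper}
\MSE_M^{\rm greedy}(\Psi_{B,\rho})\\
\le K^2\sigma^2\Big(B^2\,\E\big[NB^{-\frac{M}{(1+4\rho)N}}\big]+\lambda\e^{-\rho M/18}\Big).
\end{multline}
\end{Proposition}
For a given $K$, we can take $B$ of order $K\sqrt\rho$. The choice $\rho\approx1/\ln K$ then produces the base \eqref{eq:kappa}.

\subsection{Nearly Orthonormal Dyadic Wavelets}
Small perturbations of the Haar wavelet are known to generate Riesz bases \cite{GZ}. In Appendix \ref{app:dyadic}, we use a perturbation that sets the wavelet to zero near the endpoints of its support.

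\begin{Proposition}\label{prop:dyadic}
For every $K>1$, there exist $b>2$ and $\Psi\in\mathcal B_K$ such that
\[
\MSE_M^{\rm greedy}(\Psi)\le\E[b^{-M/N}]
\]
for all large $M$. The analysis functions of $\Psi$ are the constant and the dyadic dilates and translates of a single function.
\end{Proposition}
By \eqref{eq:AF} and \eqref{eq:base}, the gain over the greedy Haar approximation exceeds every power of $M$.

\section{Lower Bounds for Arbitrary Bases}\label{sec:lower}

\subsection{The Significant Coefficients of One Jump}
Our main tool is a deterministic counting inequality. It requires only \eqref{eq:frame}, and so applies to redundant frames as well. We write
\[
x_k(t)=\langle\one_{[t,1]},g_k\rangle,\qquad \mu_k(\varepsilon)=|\{t:|x_k(t)|>\varepsilon\}|,
\]
and, for $K\ge16$,
\begin{equation}\label{eq:r}
r_K=\ln K-\tfrac12\ln\ln K+70 .
\end{equation}

\begin{Proposition}\label{prop:count}
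Let $(g_k)$ be any sequence that satisfies \eqref{eq:frame} with $K\ge16$. Let $\varepsilon>0$ and $H\ge1$, let $\mathcal A$ be a set of at most $H$ indices, and put
\[
G=\Big\{t\in[0,1]:\sum_k\min(x_k(t)^2,\varepsilon^2)\le H\varepsilon^2\Big\}.
\]
Then,
\begin{equation}\label{eq:count}
r_K\Big(1+\sum_{k\notin\mathcal A}\mu_k(\varepsilon)\Big)\ge|G|\,\ln\frac1{4000K^4H^3\varepsilon^2}.
\end{equation}
\end{Proposition}

We describe the idea here and give the proof in Appendix \ref{app:count}. The sets $\{|x_k|>\varepsilon\}$ are split into intervals, from which we build a tree of partitions of $[0,1]$. Suppose that a node is covered by $m$ intervals of similar lengths, with relative overlap $\rho$. A slowly varying staircase that jumps only where one interval hands over to the next has small coefficients. By \eqref{eq:frame}, this forces $m\lesssim K\sqrt\rho$. Thus, $1+\rho$ coefficients reveal at most $\ln(K\sqrt\rho)+O(1)$ nats about the location of the jump. The best ratio over $\rho$ is $\ln K-\frac12\ln\ln K+O(1)$.

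\subsection{From One Jump to Many}
Several jumps may share coefficients, and their contributions may cancel. Both effects are controlled by placing the frequently used indices in $\mathcal A$. This is done in Appendix \ref{app:lower}.

\begin{Proposition}\label{prop:lower}
There exist an absolute constant $c_0>0$, and numbers $p\in(0,1]$ and $M_1$ that depend only on the law of the jumps, such that
\begin{equation}\label{eq:lower}
\MSE_M^{\rm best}(\Psi)\ge\frac{c_0}{K^9M^{16}}\,\Prob(N=n)\,p^n\,\e^{-r_KM/n}
\end{equation}
for all $K\ge16$, $\Psi\in\mathcal B_K$, $M\ge M_1$, and $1\le n\le M$.
\end{Proposition}

\section{Optimal Compressibility of Compound Poisson Processes}\label{sec:main}
We now combine the two sides. Both theorems are proved in Appendix \ref{app:theorems}.

\begin{Theorem}\label{thm:main}
There exist absolute constants $c,C>0$ and, for every $K\ge1$, a wavelet basis $\Psi_K\in\mathcal B_K$ with the following property. For every process \eqref{eq:process}, there is an $M_0$ such that, for all $M\ge M_0$,
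\begin{align}
\MSE_M^{\rm greedy}(\Psi_K)&\le\E\big[(c\,\kappa(K))^{-M/N}\big],\label{eq:mainup}\\
\inf_{\Psi\in\mathcal B_K}\MSE_M^{\rm best}(\Psi)&\ge\E\big[(C\kappa(K))^{-M/N}\big].\label{eq:mainlow}
\end{align}
The number $M_0$ depends only on $K$, $\lambda$, and the law of the jumps.
\end{Theorem}

The infimum in \eqref{eq:mainlow} allows the basis to be tailored to $M$ and to the law of the process, with no localization or multiscale structure. All this freedom, together with the optimal selection of terms, improves the base by at most an absolute factor over the greedy scheme in $\Psi_K$. By \eqref{eq:base}, the theorem also shows that no Riesz basis improves the order $\sqrt{M\ln M}$ of the exponent achieved by Haar.

Since Propositions \ref{prop:upper} and \ref{prop:lower} are uniform in $K$, they also tell us how much stability must be given up to go past this order.

\begin{Theorem}\label{thm:growing}
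Consider a process \eqref{eq:process} and a sequence $K_M\ge1$. For either choice of ${\rm method}\in\{{\rm best},{\rm greedy}\}$, let
\[
\mathcal E_M=\inf_{\Psi\in\mathcal B_{K_M}}\MSE^{\rm method}_M(\Psi).
\]
\begin{enumerate}
\item If $K_M\to\infty$ and $\ln K_M=o(M/\ln M)$, then
\begin{equation}\label{eq:growing}
\ln\mathcal E_M\sim-\sqrt{2M\,(\ln K_M)\,\ln(M\ln K_M)}.
\end{equation}
\item There is an $\alpha>0$ with $\mathcal E_M\le\e^{-\alpha M}$ for all large $M$ if and only if
\begin{equation}\label{eq:threshold}
\liminf_{M\to\infty}\frac{(\ln K_M)(\ln M)}{M}>0 .
\end{equation}
\end{enumerate}
\end{Theorem}
For example, $K_M=M^\beta$ with $\beta>0$ gives $\ln\mathcal E_M\sim-\sqrt{2\beta M}\,\ln M$.

\section{Conclusion}
For compound Poisson processes, the Haar basis attains the best possible order of the exponent among Riesz bases, but not the best base. The latter is governed by the condition number and is of order $K/\sqrt{1+\ln K}$. We have not determined whether its ratio to this quantity converges as $K\to\infty$. Our optimal bases use a dilation that grows with $K$, and we do not know whether a single dyadic generator can achieve the same order.

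\appendices

\section{Proof of Lemma \ref{lem:laplace}}\label{app:laplace}
\begin{proof}
The three quantities are listed in increasing order. By Stirling's formula and $\ln n_X\sim\frac12\ln X$, the logarithm of the first is
\[
-(1+o(1))\tfrac12n_X\ln X-X/n_X\sim-L(X).
\]
It remains to bound the third from above. The values $n\le\sqrt X/\ln X$ contribute at most $\lambda\e^{-\sqrt X\ln X}$, which is negligible. Fix $\eta\in(0,1)$. For large $X$ and all $n>\sqrt X/\ln X$,
\[
n\Prob(N=n)\le n(\e\lambda/n)^n\le\e^{-n}\e^{-\frac{\eta}2n\ln X}.
\]
Since $\frac\eta2n\ln X+X/n\ge\sqrt\eta\,L(X)$, these values contribute at most $\e^{-\sqrt\eta L(X)}$. We conclude by letting $\eta\to1$.
\end{proof}

\section{Proof of Proposition \ref{prop:riesz}}\label{app:riesz}
\begin{proof}
We work in $H_0^1([0,1])$ with the norm $\|v\|_*=\|v'\|$. Differentiation maps this space isometrically onto the zero-mean functions of $L_2([0,1])$. Let $V={\rm span}(h_1,\ldots,h_{B-1})$, and note that $\Lambda\in V$. For a $B$-adic interval $I$, define the isometry
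\[
U_Iv=|I|^{1/2}\,v\big((\cdot-\min I)/|I|\big).
\]
The derivatives of the elements of $U_IV$ are the zero-mean functions supported in $I$ and constant on its $B$ children. Hence, $H_0^1$ is the orthogonal sum of the spaces $U_IV$.

\textbf{The uncorrected basis:} For $v\in V$, put $v_i=v(i/B)$, so that $\|v\|_*^2=B\sum_{i=1}^B(v_i-v_{i-1})^2$. Define
\[
S(c)=B^{-1/2}\sum_{I}\sum_{i=1}^{B-1}c_{I,i}\,U_Ih_i,\qquad c\in\ell_2 .
\]
This operator is block diagonal, and $\|S\|\le2$. For $v\in V$, we have $\|S^{-1}v\|^2=B\sum_iv_i^2$. The inequalities $|v(t)|\le\|v\|_*/2$ and $0\le\Lambda(t)\le1-t$ on $[0,1]$ give
\begin{equation}\label{eq:Sinv}
\|S^{-1}\|\le B/2,\qquad\|S^{-1}\Lambda\|^2\le B^2/3 .
\end{equation}

\textbf{The correction:} For $v\in V$, let
\[
Rv=\sum_{q<i<B}d_i\Lambda_i,\qquad d_i=v_i-v_{i-1}+\frac{v_i}{B-i},
\]
and extend $R$ by $RU_Iv=U_IRv$. By \eqref{eq:T}, $T_i=(\Id+R)h_i$. The synthesis operator of the primitives of our wavelets is therefore $(\Id+R)S$.

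Since $v_B=0$, the number $-v_i/(B-i)$ is the average of the last $B-i$ increments of $v$. The discrete Hardy inequality, whose constant in $\ell_2$-norm is $2$, yields
\[
\sum_id_i^2\le9\sum_i(v_i-v_{i-1})^2=9\|v\|_*^2/B .
\]
For $q<i<B$, we have $\Lambda_i=\sqrt B\,U_{I_i}\Lambda$, where $I_i$ is the $i$th child of $[0,1]$. These functions lie in distinct blocks, and $\|\Lambda\|_*^2=(1-\rho)/\rho$. With \eqref{eq:Sinv}, we obtain
\[
\|Rv\|_*^2\le\frac9\rho\|v\|_*^2,\qquad\|S^{-1}Rv\|^2\le3B^2\|v\|_*^2 .
\]
Distinct intervals have distinct children, so that both bounds extend to all of $H_0^1$.

\textbf{The inverse:} For $i\ge q$, we have $\Lambda(i/B)=(B-i)/B$. Thus, all the $d_i$ vanish when $v=\Lambda$. It follows that $R\Lambda=0$, and hence that $R^2=0$. Consequently, $(\Id+R)S$ has the inverse $S^{-1}(\Id-R)$, and
\[
\|(\Id+R)S\|\le\frac8{\sqrt\rho},\quad\|S^{-1}(\Id-R)\|\le\Big(\frac12+\sqrt3\Big)B\le\frac{5B}2 .
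\]
Both upper bounds exceed $1$, so that they remain valid after we differentiate and adjoin the constant function. Their product is $20B/\sqrt\rho$.
\end{proof}

\section{Proof of Proposition \ref{prop:upper}}\label{app:upper}
\begin{proof}
On the $i$th child of $[0,1]$, only $T_{i-1}$ and $T_i$ can be nonzero, and on the last child only $T_{B-1}$ can. If $q<i<B$ and $u=Bt-i+1\in[\rho,1]$, then
\[
T_{i-1}(t)=1-u-\Lambda(u)=0 .
\]
Hence, a jump at $\tau$ affects at most two coefficients of scale $j$. It affects at most one if the base-$B$ digits of $\tau$ in positions $j+1$ and $j+2$ are both at least $q$.

We condition on $N=n\ge1$. The digits of the $\tau_i$ are independent and uniform. For $J\ge0$, the number of nonzero coefficients of scale less than $J$, including the constant, is thus at most
\[
1+nJ+2Y,\qquad Y\sim{\rm Bin}(n(J+1),\rho),
\]
where $Y$ counts the digits smaller than $q$ in the first $J+1$ positions. Choose
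\[
J+1=\Big\lfloor\frac M{(1+4\rho)n}\Big\rfloor,
\]
and suppose first that $J\ge0$. If $Y\le2\rho n(J+1)$, the greedy scheme keeps all these coefficients. By the Chernoff bound, the opposite event has probability at most $\e^{-\rho n(J+1)/3}\le\e^{-\rho M/18}$.

Let $\Pi_J$ be the operator that averages over the $B$-adic intervals of length $B^{-J}$. The coefficients of $s$ at scales $j\ge J$ are those of $s-\Pi_Js$. By \eqref{eq:frame}, the squared error on the favorable event is at most $K^2\|s-\Pi_Js\|^2$. As the heights are independent and centered, this has expectation at most $K^2n\sigma^2B^{-J}$.

In all cases, the squared error is at most $K^2\|s\|^2$, whose expectation given the locations is at most $K^2n\sigma^2$. The conditional mean squared error is therefore at most
\[
K^2n\sigma^2\Big(B^2B^{-\frac M{(1+4\rho)n}}+\e^{-\rho M/18}\Big).
\]
This also holds if $J=-1$, because the parenthesis then exceeds $1$. Averaging over $n$ gives \eqref{eq:upper}.
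\end{proof}

\section{Proof of Proposition \ref{prop:dyadic}}\label{app:dyadic}
\begin{proof}
Let $q\ge2$, $\rho=2^{-q}$, and $g=\one_{[\rho,1/2]}-\one_{[1/2,1-\rho]}$. The Haar wavelet is $g+h$, where $h=\one_{[0,\rho]}-\one_{[1-\rho,1]}$. We have $h=\sum_{m=0}^{q-1}h^{(m)}$, where the component $h^{(m)}$ of Haar scale $m$ has norm at most $2^{m/2+1}\rho$.

For fixed $m$, the normalized dyadic copies of $h^{(m)}$ are mutually orthogonal. The operator that maps each Haar wavelet to the corresponding copy of $h$, and the constant to zero, thus has norm at most $\sum_m\|h^{(m)}\|\le5\sqrt\rho$. For large $q$, the constant and the copies of $g$ form a Riesz basis with condition number at most $(1+5\sqrt\rho)/(1-5\sqrt\rho)\le K$. Let $\Psi$ be its dual, ordered by scale.

A jump affects at most one coefficient of scale $j$. It affects none if its binary digits in positions $j+1,\ldots,j+q$ are all equal, which has probability $2\rho$. These events are independent when $j$ ranges over the multiples of $q$.

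Given $N=n\ge1$, let $l=\lfloor(M-1)/((q-\rho)n)\rfloor$. There are at most $1+nql-Y$ nonzero coefficients of scale less than $ql$, where $Y\sim{\rm Bin}(nl,2\rho)$. This number is at most $M$ unless $Y<\rho nl$. That event is empty if $l=0$, and otherwise has probability at most $\e^{-\rho nl/4}\le\e^{-\rho(M-1)/(8q)}$. The argument of Appendix \ref{app:upper} now gives
\[
\MSE^{\rm greedy}_M(\Psi)=O\Big(\E\big[N2^{-\frac{qM}{(q-\rho)N}}\big]+\e^{-\rho M/(8q)}\Big).
\]
By Lemma \ref{lem:laplace}, any $b$ with $2<b<2^{q/(q-\rho)}$ is suitable.
\end{proof}

\section{Proof of Proposition \ref{prop:count}}\label{app:count}
\begin{proof}
We set
\[
F=\sum_{k\notin\mathcal A}\mu_k(\varepsilon),\qquad\delta=2000K^2H^2\varepsilon^2,
\]
and $r_0=\ln K-\frac12\ln\ln K\ge\frac12\ln K$. By \eqref{eq:frame}, $\|g_k\|\le1$, and $t\mapsto(x_k(t))_k$ is a continuous curve in $\ell_2$. Hence, $G$ is closed and, by compactness, only finitely many $|x_k|$ exceed $\varepsilon$ somewhere.

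\textbf{Step 1 (Reduction to intervals):} Write $x_k=y_k+z_k$, where
\[
y_k={\rm sign}(x_k)\max(|x_k|-\varepsilon,0).
\]
Then, $\|y_k'\|\le1$, $y_k(1)=0$, and $\sum_kz_k(t)^2\le H\varepsilon^2$ for $t\in G$.

For $k\notin\mathcal A$, each component $(a_P,b_P)$ of $\{t\in(0,1):|x_k(t)|>\varepsilon\}$ defines an \emph{ordinary piece}. It consists of the interval $P=[a_P,b_P)$ and the function
\[
y_P=\eta_P^{-1/2}y_k\one_P,\qquad\eta_P=\int_P(y_k')^2>0 .
\]
Each $k\in\mathcal A$ defines one \emph{exceptional piece}, with $P=[0,1)$ and $y_P=y_k$. Pieces that come from different indices are regarded as distinct. The ordinary pieces have total length $F$. Every $y_P$ is absolutely continuous, vanishes outside $P$, and satisfies $\|y_P'\|\le1$. If $a_P>0$, then $y_P(a_P)=0$, so that
\begin{equation}\label{eq:edge}
y_P(t)^2\le t-a_P,\qquad t\in P.
\end{equation}

Let $f=\sum_{j=1}^{m'}c_j\one_{[u_j,1]}$ with all $u_j\in G$, and put $f_P=\sum_jc_jy_P(u_j)$. The weights $\eta_P$ of a given index $k\notin\mathcal A$ sum to at most $1$. By the Cauchy--Schwarz inequality, $(\sum_jc_jy_k(u_j))^2$ is thus at most the sum of $f_P^2$ over the pieces of $k$. The same is trivially true for $k\in\mathcal A$. From \eqref{eq:frame}, we deduce that
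\begin{equation}\label{eq:test}
\frac{\|f\|}K\le\Big(\sum_Pf_P^2\Big)^{1/2}+\varepsilon\sqrt{Hm'}\,\|c\| .
\end{equation}

\textbf{Step 2 (A tree of partitions):} The roots are the $m_0=\lceil K^2H\rceil$ equal half-open subintervals of $[0,1)$. A node $I=[a,b)$ is a leaf if $|I|\le\delta$ or $I\cap G=\emptyset$. Otherwise, it is \emph{internal} and is split as follows.

Call a piece \emph{old} if it contains $I$, and \emph{new} otherwise. New pieces are ordinary. Let $t_0=\min(G\cap I)$. Given $t_i$, let $b_i^*$ be the largest of $t_i+\delta$ and the right endpoints of the new pieces that contain $t_i$. Put
\[
b_i=\min(b,b_i^*),\qquad t_{i+1}=\min\big(G\cap[b_i,b)\big),
\]
and stop when the last set is empty. We obtain points $t_0<\cdots<t_\ell$ of $G$, at mutual distance at least $\delta$. No new piece contains two of them.

For $1\le i\le\ell$ and $t\in[t_{i-1},t_i)$, let $\nu_I(t)$ be the number of new pieces that contain both $t$ and $t_i$. Let $\nu_I=0$ elsewhere on $I$, and let $\rho_I$ be the mean of $\nu_I$ over $I$. The function $\nu_I$ is nondecreasing on each $[t_{i-1},t_i)$. A new piece that contains $t_i$, with $i\ge1$, has $a_P>t_{i-1}$. Thus, by \eqref{eq:edge},
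\begin{equation}\label{eq:overlap}
\sum_{i=1}^\ell w(t_i)\le\rho_I|I|,\quad\text{where }w(t)=\sum_{P\text{ new}}y_P(t)^2 .
\end{equation}

Let $\mathcal Q_I$ be the partition of $I$ generated by the $t_i$ and by the grid that cuts $I$ into $\lceil\sqrt K\rceil$ equal parts. The children of $I$ are obtained by further cutting at the $b_i$ and at the discontinuities of $\nu_I$. There are finitely many children, each of length at most $|I|/\sqrt K$, so that the tree is finite. Below, sums over $I$ run over the internal nodes.

\textbf{Step 3 (Two global estimates):} Let $I'$ be a child of $I$, and let $t\in I'$. The pieces counted by $\nu_I(t)$ contain $I'$ but not $I$. If $I'$ is internal, there is one more such piece. Indeed, $I'$ meets $G$, so that it lies in some $[t_i,b_i)$. As $|I'|>\delta$, this interval is covered by a new piece that contains $t_i$, and that piece is not counted by $\nu_I(t)$.

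Along the branch of $t$, each piece becomes old at most once. The sum of $1+\nu_I(t)$ over the internal nodes of this branch is therefore at most one plus the number of ordinary pieces that contain $t$. Integration over $t$ gives
\begin{equation}\label{eq:budget}
\sum_I|I|(1+\rho_I)\le F+1 .
\end{equation}

We measure the influence of the old pieces on $I$ by
\[
D_I=\sum_{P\supset I}\min\big(1,K^2E_P(I)\big),\qquad E_P(I)=\int_I(y_P')^2 .
\]
With $\gamma=1/\ln K<1$, we have $\min(1,K^2E)\le\e^2E^\gamma$. Summing over the children $I'$ of $I$ and using Jensen's inequality, we get
\[
\sum_{I'}\frac{|I'|}{|I|}E_P(I')^\gamma\le\Big(\frac{E_P(I)}{\sqrt K}\Big)^\gamma=\e^{-1/2}E_P(I)^\gamma .
\]
The maximal nodes contained in $P$ are disjoint, and $E_P\le1$. Hence, an ordinary piece contributes at most $\e^2(1-\e^{-1/2})^{-1}|P|\le19|P|$ to $\sum_I|I|D_I$.

The nodes of generation $j$ are disjoint and have length at most $4^{-j}/m_0$. Hence, an exceptional piece contributes at most $\frac43K^2/m_0\le2/H$. Altogether,
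\begin{equation}\label{eq:old}
\sum_I|I|D_I\le19(F+1).
\end{equation}

\textbf{Step 4 (The staircase test):} Fix an internal node $I$, and drop the subscript in $\rho_I$ and $D_I$. Set
\[
d=\lceil10D\rceil+1,\qquad Z=dK\sqrt{\rho+1/K}.
\]
Let $\theta>0$, and consider $m$ points among $t_1,\ldots,t_\ell$ at mutual distance at least $\theta|I|$. We claim that
\begin{equation}\label{eq:packing}
m\le2d\qquad\text{or}\qquad m\theta\le9(Z\theta)^{2/3}.
\end{equation}

Suppose that $m>2d$. The point $t_1\in G$ is interior to every old piece, so that at most $H$ ordinary pieces are old. Thus, $D\le2H$ and $d\le22H$. By \eqref{eq:overlap}, we can select $m'=\lceil m/2\rceil>d$ of our points, say $u_1<\cdots<u_{m'}$, such that $w(u_j)\le2\rho|I|/m$.

Consider the functions $f$ that vanish outside $[u_1,u_{m'})$ and are equal to $\varphi_j$ on $[u_j,u_{j+1})$, where $(\varphi_j)_{j=0}^{m'}$ is a linear combination of the sequences $(\sin(\pi lj/m'))_j$, $1\le l\le d$. They form a space of dimension $d$. As $\varphi_0=\varphi_{m'}=0$, their jumps are $c_j=\varphi_j-\varphi_{j-1}$ for $1\le j\le m'$. The sine sequences are eigenvectors of the discrete Dirichlet Laplacian, with eigenvalues $4\sin^2(\pi l/(2m'))$. Therefore,
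\begin{equation}\label{eq:jumps}
\|c\|^2\le\Big(\frac{\pi d}{m'}\Big)^2\sum_j\varphi_j^2\le\Big(\frac{\pi d}{m'}\Big)^2\frac{\|f\|^2}{\max(\theta|I|,\delta)} .
\end{equation}

We now choose $f$ so that the old pieces contribute little. Since $f$ is supported in $I$, we have $f_P=-\langle f,y_P'\one_I\rangle$. At most $D$ old pieces satisfy $K^2E_P(I)>1$. Imposing $f_P=0$ for them leaves a subspace of dimension at least $9D+1$. On this subspace, the quadratic form $\sum_{P\text{ old}}f_P^2$ has trace at most $D/K^2$. Hence, there is an $f$ with
\[
\|f\|=1,\qquad\sum_{P\text{ old}}f_P^2\le\frac1{9K^2}.
\]
By \eqref{eq:jumps} and $m'>d$, the square of the last term of \eqref{eq:test} is at most
\[
\frac{\pi^2dH\varepsilon^2}{\delta}\le\frac{22\pi^2}{2000K^2}\le\frac1{9K^2}.
\]
The new pieces must account for the remaining third of \eqref{eq:test}. Each of them contains at most one $u_j$, so that
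\[
\frac1{9K^2}\le\sum_{P\text{ new}}f_P^2=\sum_jc_j^2w(u_j)\le\frac{8\pi^2d^2\rho}{m^3\theta}.
\]
Since $72\pi^2<9^3$, this proves \eqref{eq:packing}.

\textbf{Step 5 (Entropy of one split):} Take a maximal $\theta|I|$-separated subset of $\{t_1,\ldots,t_\ell\}$, and let $m\ge0$ be its size. Consider the cells of $\mathcal Q_I$ of length at most $\theta|I|$. Those whose left endpoint is one of $t_1,\ldots,t_\ell$ are covered by $m$ intervals of length $3\theta|I|$. There are at most $\sqrt K+2$ others. By \eqref{eq:packing}, the fraction of $I$ that all these cells occupy is at most
\[
27(Z\theta)^{2/3}+(6d+\sqrt K+2)\theta .
\]
As $Z\ge d\sqrt K\ge4d$, this is at most $30(Z\theta)^{2/3}$ when $Z\theta\le1$.

Let $t$ be uniform on $I$. The entropy of $\mathcal Q_I$ is the expectation of $\ln(|I|/|Q|)$, where $Q$ is the cell of $t$. It is thus at most
\[
\ln Z+\int_{\ln Z}^\infty30(Z\e^{-u})^{2/3}\,{\rm d}u=\ln Z+45 .
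\]
The child that contains $t$ is determined by $Q$, by whether $t\in\bigcup_i[t_i,b_i)$, and by $\nu_I(t)$. The entropy of $\nu_I(t)$ is at most $(1+\rho)\ln2$, by comparison with the law $(2^{-j-1})_{j\ge0}$. The entropy $\Ent(I)$ of the partition of $I$ into its children therefore satisfies
\[
\Ent(I)\le\ln Z+45+(2+\rho)\ln2 .
\]
We have $\ln d\le\ln10+D$. Moreover, the inequality $\ln y\le y-1$, applied to $y=(\rho+1/K)\ln K$, gives
\[
\ln K+\tfrac12\ln(\rho+1/K)\le r_0+\tfrac12\rho\ln K\le(1+\rho)r_0 .
\]
Consequently,
\begin{equation}\label{eq:entropy}
\Ent(I)\le(r_0+50)(1+\rho_I)+D_I .
\end{equation}

\textbf{Step 6 (Summation):} Let $I(t)$ be the leaf that contains $t$. Telescoping along each branch, we find
\[
\sum_I|I|\,\Ent(I)=\int_0^1\ln\frac1{m_0|I(t)|}\,{\rm d}t\ge|G|\ln\frac1{m_0\delta},
\]
because the integrand is nonnegative and $|I(t)|\le\delta$ for $t\in G\cap[0,1)$. By \eqref{eq:budget}, \eqref{eq:old}, and \eqref{eq:entropy}, the left-hand side is at most $(r_0+69)(F+1)$. Finally, $m_0\delta\le4000K^4H^3\varepsilon^2$, which proves \eqref{eq:count}.
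\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}
\begin{proof}
Choose $0<\alpha_0<\alpha_1$ with $p=\Prob(\alpha_0\le|a_1|\le\alpha_1)>0$. Throughout the proof, we condition on the event that $N=n$ and $\alpha_0\le|a_i|\le\alpha_1$ for all $i\le n$. It has probability $\Prob(N=n)p^n$. The heights and locations remain independent, and the locations remain uniform. We normalize $\Psi$ as in \eqref{eq:frame} and write
\[
\xi_k=\langle s,g_k\rangle=\sum_{i=1}^na_ix_k(\tau_i).
\]

Let $\varepsilon_0>0$ be any number whose square is at least the conditional mean squared best $M$-term error. By \eqref{eq:frame} and biorthogonality, an approximation that uses the index set $\Gamma$ has squared error at least $\sum_{k\notin\Gamma}\xi_k^2$. Hence,
\begin{equation}\label{eq:many}
\sum_k\E[\min(\xi_k^2,\varepsilon_0^2)]\le(M+1)\varepsilon_0^2 .
\end{equation}

\textbf{Isolating one jump:} Replace $a_1$ by an independent copy $a_1'$, and call the resulting coefficients $\xi_k'$. Then, $\xi_k-\xi_k'=(a_1-a_1')x_k(\tau_1)$, and so
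\begin{multline*}
\min\big((a_1-a_1')^2,1\big)\min\big(x_k(\tau_1)^2,\varepsilon_0^2\big)\\
\le2\min(\xi_k^2,\varepsilon_0^2)+2\min(\xi_k'^2,\varepsilon_0^2).
\end{multline*}
The first factor has a positive expectation, since the heights have a density. By \eqref{eq:many}, for $M$ larger than a constant that depends only on the law of the jumps,
\begin{equation}\label{eq:single}
\sum_k\int_0^1\min(x_k(t)^2,\varepsilon_0^2)\,{\rm d}t\le M^2\varepsilon_0^2 .
\end{equation}
We will apply Proposition \ref{prop:count} with
\[
\varepsilon=M^2\varepsilon_0,\quad H=M^4,\quad\mathcal A=\{k:\mu_k(\varepsilon_0)>M^{-2}\}.
\]
By \eqref{eq:single}, $\mathcal A$ has at most $H$ elements. Since $\min(x^2/\varepsilon^2,1)$ is nonincreasing in $\varepsilon$, \eqref{eq:single} also holds with $\varepsilon$ in place of $\varepsilon_0$. Markov's inequality then gives $|G|\ge1-M^{-2}$.

\textbf{Separating the jumps:} Fix $k\notin\mathcal A$. For $1\le i\le n$, consider the event that $|x_k(\tau_i)|>\varepsilon$ and $|x_k(\tau_j)|\le\varepsilon_0$ for all $j\ne i$. These $n$ events are disjoint. As $n\le M$, each has probability at least $(1-1/M)\mu_k(\varepsilon)$. On each of them,
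\[
|\xi_k|\ge(\alpha_0M^2-\alpha_1M)\varepsilon_0>\varepsilon_0
\]
for large $M$. It follows from \eqref{eq:many} that
\[
F=\sum_{k\notin\mathcal A}\mu_k(\varepsilon)\le\frac{M+1}{n(1-1/M)} .
\]
For $M\ge5$, this implies that $(F+1)/|G|\le M/n+5$. Proposition \ref{prop:count} now yields
\[
\varepsilon_0^2\ge\frac{\e^{-r_K(M/n+5)}}{4000K^4M^{16}}\ge\frac{\e^{-350}}{4000}\,\frac{\e^{-r_KM/n}}{K^9M^{16}} .
\]
We take the infimum over $\varepsilon_0$ and multiply by the probability of the conditioning event to obtain \eqref{eq:lower}.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:growing}}\label{app:theorems}
\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Upper bound:} Let $K_0$ be a large absolute constant. For $K\ge K_0$, take $\Psi_K=\Psi_{B,\rho}$ with
\[
B=\Big\lfloor\frac K{20\sqrt{\ln K}}\Big\rfloor,\qquad q=\Big\lceil\frac B{\ln K}\Big\rceil .
\]
Then, $B\ge\kappa(K)/40>\e^9$ and $1/\ln K\le\rho\le2/\ln K\le1/2$. Proposition \ref{prop:riesz} shows that $\Psi_K\in\mathcal B_K$. Moreover,
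\[
\frac{\ln B}{1+4\rho}\ge\ln B-4\rho\ln B\ge\ln B-8 .
\]
By Proposition \ref{prop:upper} and Lemma \ref{lem:laplace}, the greedy error is at most $\E[(\e^{-9}B)^{-M/N}]$ for large $M$. This gives \eqref{eq:mainup} for any $c\le\e^{-9}/40$.

For $K<K_0$, we take the Haar basis. If $c\le1/K_0$, the right-hand side of \eqref{eq:mainup} is at least $\Prob(N\ge1)$, while the left-hand side tends to zero.

\textbf{Lower bound:} Let $K'=\max(K,16)$ and $r=r_{K'}$. We apply Proposition \ref{prop:lower} with $n=n_{rM}$, which is at most $M$ for large $M$. By Lemma \ref{lem:laplace},
\[
\ln\inf_{\Psi\in\mathcal B_K}\MSE_M^{\rm best}(\Psi)\ge-(1+o(1))\sqrt{2rM\ln M}.
\]
By \eqref{eq:base}, the infimum eventually exceeds $\E[\e^{-(r+1)M/N}]$. Since $\e^{r+1}\le C\kappa(K)$ for an absolute constant $C$, we obtain \eqref{eq:mainlow}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:growing}]
It suffices to prove the lower bounds for the best scheme and the upper bounds for the greedy one.

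\textbf{Item 1)} Put $X=M\ln K_M$. The assumptions imply that
\[
L(X)=o(M),\qquad\ln K_M+\ln M=o(L(X)).
\]
Thus, fixed powers of $K_M$ and $M$ do not affect \eqref{eq:growing}. Let $X'=r_{K_M}M$, so that $X'\sim X$ and $n_{X'}\le M$ for large $M$. Proposition \ref{prop:lower} with $n=n_{X'}$ and Lemma \ref{lem:laplace} give $\ln\mathcal E_M\ge-(1+o(1))L(X)$.

For the converse, choose integers $m_M\to\infty$ with $m_M=O(\ln K_M)$ and $m_M=o(M/L(X))$. Let $\rho=1/m_M$, and let $B$ be the largest multiple of $m_M$ that is at most $K_M\sqrt\rho/20$. Then, $\Psi_{B,\rho}\in\mathcal B_{K_M}$ for large $M$, and
\[
\frac{M\ln B}{1+4\rho}\sim X,\qquad\frac{\rho M}{L(X)}\to\infty .
\]
Proposition \ref{prop:upper} and Lemma \ref{lem:laplace} give $\ln\mathcal E_M\le-(1+o(1))L(X)$.

\textbf{Item 2)} If \eqref{eq:threshold} fails, then $\ln K_M=o(M/\ln M)$ along a subsequence. Replacing $K_M$ by $\max(K_M,M)$ can only decrease $\mathcal E_M$. The lower bound of Item 1 then shows that $\mathcal E_M\ge\e^{-o(M)}$ along this subsequence.

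If \eqref{eq:threshold} holds, we may decrease $K_M$ and assume that $\ln K_M=\beta M/\ln M$ for some $\beta>0$ and all large $M$. Take $\rho=1/2$, and let $B$ be the largest even integer that is at most $K_M/30$. The prefactors in \eqref{eq:upper} are $\e^{o(M)}$, and
\[
L\big(\tfrac13M\ln B\big)\sim2M\sqrt{\beta/3}.
\]
By Lemma \ref{lem:laplace}, both terms of \eqref{eq:upper} decay exponentially in $M$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{UT} M.~Unser and P.~D. Tafti, \emph{An Introduction to Sparse Stochastic Processes}. Cambridge University Press, 2014.
\bibitem{FUW} J.~Fageot, M.~Unser, and J.~P. Ward, ``The $n$-term approximation of periodic generalized L\'evy processes,'' arXiv:1702.03335, 2017.
\bibitem{AF} S.~Aziznejad and J.~Fageot, ``The wavelet compressibility of compound Poisson processes,'' arXiv:2003.11646, 2020.
\bibitem{DeVore} R.~A. DeVore, ``Nonlinear approximation,'' \emph{Acta Numerica}, vol.~7, pp. 51--150, 1998.
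\bibitem{Donoho} D.~L. Donoho, ``Unconditional bases are optimal bases for data compression and for statistical estimation,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~1, pp. 100--115, 1993.
\bibitem{Kashin1} B.~S. Kashin, ``Lower bounds for $n$-term approximations,'' \emph{Math. Notes}, vol.~70, no.~4, pp. 574--576, 2001.
\bibitem{Kashin2} B.~S. Kashin, ``On lower estimates for $n$-term approximation in Hilbert spaces,'' in \emph{Approximation Theory: A Volume Dedicated to Blagovest Sendov}. Sofia: DARBA, 2002.
\bibitem{KK} B.~S. Kashin and T.~Yu. Kulikova, ``A note on the approximation properties of frames of general form,'' \emph{Math. Notes}, vol.~72, no.~2, pp. 281--284, 2002.
\bibitem{KM} B.~S. Kashin and A.~V. Meleshkina, ``On $n$-term approximations with respect to frames bounded in $L^p(0,1)$, $2<p<\infty$,'' \emph{Math. Notes}, vol.~95, 2014.
\bibitem{ESY} B.~Ettinger, N.~Sarig, and Y.~Yomdin, ``Linear versus non-linear acquisition of step-functions,'' arXiv:math/0701791, 2007.
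\bibitem{Fredman} M.~L. Fredman, ``The complexity of maintaining an array and computing its partial sums,'' \emph{J. ACM}, vol.~29, pp. 250--260, 1982.
\bibitem{LMW} H.~Lin, V.~Mirrokni, and D.~P. Woodruff, ``A near-optimal lower bound for prefix-matrix factorizations,'' arXiv:2608.08238, 2026.
\bibitem{Sweldens} W.~Sweldens, ``The lifting scheme: A custom-design construction of biorthogonal wavelets,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~3, pp. 186--200, 1996.
\bibitem{CDP} J.~M. Carnicer, W.~Dahmen, and J.~M. Pe\~na, ``Local decomposition of refinable spaces and wavelets,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~3, pp. 127--153, 1996.
\bibitem{GZ} N.~K. Govil and R.~A. Zalik, ``Perturbations of the Haar wavelet,'' \emph{Proc. Amer. Math. Soc.}, vol.~125, pp. 3363--3370, 1997.
\end{thebibliography}

\end{document}
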